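# Lower Bounds for Virtual Private Network Design with Few Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *virtual private network design* one buys edge capacities in an undirected graph on $n$ nodes and fixes a path for every sender-receiver pair, so that every matching between $S$ unit senders and $R\ge S$ unit receivers can be routed. For $S=1$ this is the Steiner tree problem. The 3.55-approximation of Eisenbrand, Grandoni, Oriolo, and Skutella uses the fact that this case can be solved exactly in polynomial time when $R\le\log n$. We study how far exact computation extends to more senders. (1) The problem is W[1]-hard with parameter $R$ for $S=2$, and also in the balanced case $S=R$. Neither case has an efficient approximation scheme unless FPT = W[1]. Under the exponential time hypothesis (ETH), time $n^{\Omega(R\log S/\log R)}$ is necessary for all $2\le S\le R$ with $R$ large. (2) For all $2\le S\le R$ there are instances in which every optimum solution has treewidth $\Omega(R+S\log S)$. (3) These bounds are nearly best possible. For $S\ge2$ and positive costs, every optimum solution has treewidth $O(R\log S)$, and one can be computed in time $(2^Rn)^{O(R\log S)}$. Hence the worst-case treewidth is $\Theta(R)$ for fixed $S\ge2$ and $\Theta(R\log R)$ in the balanced case, and under ETH the exponent of $n$ is determined up to a factor $O(\log R)$.

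**Key words.** network design, hose model, treewidth, parameterized complexity

**AMS subject classifications.** 68Q17, 68Q27, 90B18

## 1. Introduction.

Let $G=(V,E)$ be an undirected graph on $n$ nodes with edge costs $c(e)>0$. Some nodes are terminals, and each terminal has two integer thresholds, which limit the traffic that it may send and receive. In *(asymmetric) virtual private network design* (VPND) we choose a path for each ordered pair of terminals and a *reservation* $u:E\to\mathbb R_{\ge0}$. Every traffic matrix that respects the thresholds must fit into $u$ when routed along these paths. The minimum of $\sum_e c(e)u(e)$ is denoted by $OPT$. The edges with $u(e)>0$ form the *support* of $u$.

The problem goes back to [5, 9], and three special cases have received particular attention.

- *Symmetric thresholds.* If each terminal has a single bound on its total traffic, some optimum solution is a tree and can be found in polynomial time [10].
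- *One unit sender.* This is the Steiner tree problem [11]. It is solvable in polynomial time for $O(\log n)$ terminals [4].
- *Balanced thresholds.* If the sending and receiving thresholds have equal sums, the best tree can be found in polynomial time [16], but the unrestricted problem is NP-hard [22].

Eisenbrand, Grandoni, Oriolo, and Skutella [7] gave a 2-approximation for the balanced case and a 3.55-approximation in general. Both analyses partition the terminals and add up the optima of the resulting subinstances. Subinstances with two senders yield their matching lower bound. Subinstances with one sender are used by their randomized algorithm, and solving these exactly when they have at most $\log n$ receivers lowers the ratio from 3.79 to 3.55. This raises the question whether small subinstances with several senders can be solved exactly too, and how far their optimum solutions can be from trees.

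**Simplifying assumptions and a reformulation.** As in [7], we split the terminals into $S$ *senders* and $R$ *receivers* of threshold one, several of which may sit at the same node. By symmetry $S\le R$.

A *plan* assigns an edge set $F_v$ to each terminal $v$ such that every sender $s$ is connected to every receiver $r$ in $F_s\cup F_r$. We say that $v$ *owns* the edges of $F_v$. The cost of the plan is $\sum_v c(F_v)$, and its *load* on an edge is the number of owners of that edge. The following lemma is the integral form of a standard duality argument (see, e.g., [14]).

**Lemma 1.** *The optimum reservations are exactly the loads of the plans of minimum cost.*

*Proof.* Given a plan, route each pair $(s,r)$ inside $F_s\cup F_r$. Every pair routed over $e$ contains an owner of $e$, so the load is a feasible reservation.

Conversely, let $u$ be feasible. The pairs routed over $e$ form a bipartite graph with no matching larger than $u(e)$. By König's theorem it has a vertex cover of size at most $u(e)$. Giving $e$ to the terminals of this cover yields a plan with load at most $u$. If $u$ is optimal, equality holds because costs are positive. □

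We call a group of $b$ senders, or of $b$ receivers, at one node a terminal of *weight* $b$. All members of a group can copy the cheapest of their sets. Thus splitting terminals does not change $OPT$, and the support of any optimum reservation contains the support of an optimum plan with one set per group. In sections 2 and 3 we consider only such plans. Their cost is $\sum_v b(v)c(F_v)$, where $b(v)$ is the weight of $v$.

**Contribution of this paper.** In section 2 we encode constraint satisfaction problems in VPND with any number $S\ge2$ of senders. In section 3 we give a second encoding, which fits $m$ constraints into a balanced instance with only $O(m/\log m)$ unit terminals.

In section 4 we derive the lower bounds. The exact subroutine of [7] does not extend from one sender to two, and the 2-approximation for the balanced case cannot be improved to an efficient approximation scheme, unless FPT = W[1]. Under ETH, exact algorithms need exponent $\Omega(R\log S/\log R)$. Unconditionally, optimum solutions may need treewidth $\Omega(R+S\log S)$.

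In sections 5 and 6 we prove the upper bound $O(R\log S)$ on both the treewidth and the exponent. The treewidth bounds agree when $S$ is bounded and when $R/S$ is bounded. In between they differ by a factor $O(\log S)$, which we leave open, as we do the factor $O(\log R)$ in the exponent. Our results do not exclude better constant approximation ratios.

**Related work.** The closest hardness result known to us is the NP-hardness of the balanced case, due to Rothvoß and Sanità [22]. They also show that some tree costs at most $2\,OPT$. We know of no published lower bound for VPND that rules out running time $f(R)\,n^{O(1)}$.

For directed Steiner networks, Feldmann and Marx [8] and Eiben et al. [6] relate the exponent to the treewidth of optimum solutions, and we follow their program. Hamm, Jansen, and Motiei [12] prove W[1]-hardness for a different problem in which several trees must be coordinated. Instances in which only some pairs communicate, which we use as an intermediate step, were studied by Bosman and Olver [3].

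Baste et al. [2] show that a graph whose edges are covered by $k$ shortest paths has pathwidth $O(k^4)$, and they give a linear lower bound. Lemma 2 below, applied to an expander, yields such graphs of treewidth $\Omega(k\log k)$.

## 2. A reduction for two or more senders.

A *binary constraint satisfaction problem* (CSP) has variables over a finite domain $D$. Each constraint lists the *admissible* pairs of values for two distinct variables. If two distinct variables have no constraint, all pairs are admissible. For a variable paired with itself, only the pairs $(\alpha,\alpha)$ are admissible.

In a *$(p,m)$-CSP* the variables are partitioned into classes $V_1,\dots,V_p$, and there are $m$ *blocks*, each containing exactly one variable of each class. Every variable lies in some block, and the two variables of every constraint lie in a common block. For example, a CSP on a bipartite graph with $m$ edges and no isolated nodes is a $(2,m)$-CSP.

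The construction below gives each class its own sender. Each block is checked by a grid in the style of Marx's grid tiling [19].

**Theorem 1.** *Let $p,S\ge2$, where $p=2$ or $S\ge2p-1$, and let $R\ge2mS$. From a $(p,m)$-CSP one can construct a VPND instance with $S$ senders, $R$ receivers, $O(mp^2|D|^2)$ nodes, and integer costs, together with an integer $B=R^{O(1)}$, such that $OPT\le B$ if and only if the CSP is satisfiable. The construction takes time polynomial in $R$ and $|D|$.*

*Proof.* For each class $V_i$ create a sender $s_i$, adjacent to new nodes $(x,\alpha)$ for $x\in V_i$ and $\alpha\in D$. The senders $s_1,\dots,s_{p-1}$ have weight one, and $s_p$ has weight $Q=S-p+1$. Note that $Q>p-1$, except that $Q=p-1$ when $p=S=2$.

For each block $\{x_1,\dots,x_p\}$, where $x_i\in V_i$, create a *grid* with $p$ rows and $p-1$ columns. Cell $(i,j)$ has one node for each pair $(\alpha,\beta)$ that is admissible for $(x_i,x_j)$. Add the following.

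- *Horizontal* edges join nodes of cells $(i,j)$ and $(i,j+1)$ with the same $\alpha$.
- *Vertical* edges join nodes of cells $(i,j)$ and $(i+1,j)$ with the same $\beta$.
- Column $j$ has a *column receiver* of weight one, joined by vertical edges to all nodes of cell $(1,j)$.
- A *leg* joins $(x_i,\alpha)$ to each node of cell $(i,1)$ with first value $\alpha$.
- A *hub* is joined to all nodes of the cells in column $p-1$. It is a receiver of weight at least $S+1$.

Since $m(S+p)\le R$, the hub weights can be chosen so that the receivers have total weight $R$. Let
$$C=\sum_{i=1}^p b(s_i)\bigl(|V_i|+m(p-2)\bigr)+mp(p-1),\qquad M=C+1,\qquad B=2mSM+C.$$
Legs and hub edges are *long* and cost $M$. All other edges cost one.

Suppose that $\alpha(\cdot)$ is a satisfying assignment. In cell $(i,j)$ of each grid select the node $(\alpha(x_i),\alpha(x_j))$. Let $s_i$ reach each hub through $(x_i,\alpha(x_i))$ and the selected nodes of row $i$. Let each column receiver own the path through the selected nodes of its column. This is a plan of cost $B$.

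Conversely, consider an optimum plan of cost at most $B$. Hubs own nothing, since handing their edges to all senders would be cheaper. Thus $F_{s_i}$ connects $s_i$ to every hub.

Identify each sender with its neighbors, and identify each grid, together with its column receivers, to one node. The image of $F_{s_i}$ connects $s_i$, the $m$ grids, and the $m$ hubs, so it has at least $2m$ long edges. Because $M>C$, every sender owns exactly $2m$ long edges and no receiver owns any. Hence in each grid $s_i$ owns one hub edge and one leg, and this leg ends in row $i$.

We now count the other edges. Sender $s_i$ needs an edge to some $(x,\alpha)$ for each $x\in V_i$, and at least $p-2$ horizontal edges in each grid. The vertical edges of a grid fall into $p$ layers, one above each row. A path from a column receiver to $s_p$ must leave the grid by the leg of $s_p$, so it crosses all $p$ layers. In each layer, therefore, either $s_p$ owns an edge or all $p-1$ column receivers of the grid do. The layer contributes at least $\min\{Q,p-1\}=p-1$ to the cost.

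These contributions sum to $C$. So all the estimates are tight and nothing else is owned. In particular, for each $x\in V_i$ the sender $s_i$ uses exactly one node $(x,\alpha(x))$. This defines an assignment. We distinguish two cases.

(A) $Q>p-1$. No sender owns a vertical edge. Hence $s_i$ follows row $i$ through nodes with first value $\alpha(x_i)$. The receiver of column $j$ owns exactly a path down its column, through nodes with a common second value $\beta_j$. These two paths must meet, so cell $(i,j)$ contains $(\alpha(x_i),\beta_j)$. Taking $i=j$ gives $\beta_j=\alpha(x_j)$. Thus all constraints in the block hold.

(B) $p=S=2$. Exactly two edges are owned in each grid. They form a path from the column receiver through a node $(\beta,\beta)$ of row 1 to the end $(\alpha(x_2),\beta)$ of the leg of $s_2$. The leg of $s_1$ must also end on this path. Hence $\beta=\alpha(x_1)$, and the constraint holds. □

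The proof also shows the following. If $|D|=1$ and the CSP is satisfiable, the support of every optimum reservation contains all legs and all grid edges.

## 3. Fitting m constraints into O(m/log m) terminals.

In the next reduction one terminal checks about $\log m$ constraints by following a shortest path. We first arrange the edges of a cubic graph on few shortest paths. The method is the familiar greedy construction of graphs without short cycles.

**Lemma 2.** *Let $H$ be a simple cubic graph with $m$ edges, each colored red or blue. In polynomial time one can add edges, called connectors, and partition the edges of the resulting graph $H^+$ into $O(m/\log m)$ paths, called wires, such that:*

(a) *each wire contains edges of $H$ of exactly one color;*

(b) *each wire is the unique shortest path in $H^+$ between its ends;*

(c) *any two wires share at most one node.*

*Proof.* Let $L=\max\{1,\lfloor(\log_6m)/8\rfloor\}$ and $g=4L$. Treat the colors in turn. Greedily pick unused edges $e_1,\dots,e_L$ of the current color at pairwise distance at least $g$ in the current graph. Join them in this order by $L-1$ connectors to form a wire, and repeat.

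Degrees never exceed 6, so at most $6^{g+1}$ edges of $H$ are at distance less than $g$ from a given edge. When the greedy choice fails, at most $L\,6^{g+1}=O(\sqrt m\log m)$ edges of the color are unused. Make each of them a wire. This gives $O(m/\log m)$ wires, each with at most $2L-1$ edges, and (a) holds.

We claim that no cycle of length at most $g$ contains a connector. Otherwise, consider the last wire that contributes a connector to the cycle. Deleting its connectors from the cycle leaves paths, possibly trivial, that have length less than $g$ and existed before the wire was formed. Each of them therefore has both ends on the same edge $e_i$. The deleted connectors then form a closed trail in the path obtained from the wire by contracting $e_1,\dots,e_L$, which is impossible.

For (b), let $P\ne W$ be a path with the same ends as a wire $W$ and with $|P|\le|W|$. The symmetric difference of $P$ and $W$ splits into cycles of length less than $g$. These cycles lie in $H$, so each contains at most one edge of $W$ and hence at least two edges of $P$. This gives $|P|>|W|$, a contradiction.

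For (c), suppose that two wires share two nodes. Their subpaths between these nodes are edge-disjoint, and together they split into cycles of length less than $g$. So neither subpath contains a connector, and each is a single edge of $H$. This is impossible because $H$ is simple. □

A *masked instance* is a VPND instance with a list of *required* sender-receiver pairs. A *masked plan* needs to connect only these pairs. The next lemma removes the mask while increasing the total weight by only a constant factor.

**Lemma 3.** *Consider a masked instance on a graph $G_0$ with positive integer costs, in which the senders and the receivers each have total weight $\kappa$. Let $B_0\ge0$ be an integer and let $R\ge S\ge17\kappa$. By adding $O(\kappa^2)$ nodes and edges with integer costs, one can construct a VPND instance with $S$ senders and $R$ receivers, and an integer $B$ polynomial in $R$ and $B_0$, such that:*

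(a) *if some masked plan costs at most $B_0$, then $OPT\le B$;*

(b) *if $OPT\le B$, then every optimum plan, restricted to $G_0$, is a masked plan of cost at most $B_0$.*

*Proof.* Call the given weighted terminals $s_1,\dots,s_p$ and $r_1,\dots,r_q$ *light*, and call their locations in $G_0$ their *ports*. Put $U=B_0+1$ and $M=(\kappa+1)U$.

Build a grid with nodes $x_{ij}$ and $y_{ij}$ for $i\le p$ and $j\le q$. Identify $x_{ij}$ with $y_{ij}$ unless $(s_i,r_j)$ is required. Row $i$ is the path $x_{i1},\dots,x_{iq}$, and column $j$ is the path $y_{1j},\dots,y_{pj}$. Their edges cost $U$. Thus row $i$ and column $j$ are disjoint exactly when $(s_i,r_j)$ is required.

Move $s_i$ to $x_{i1}$, and move each $r_j$ to a new node. On three further nodes place senders $s',s''$ and a receiver $r^*$, with
$$b(s'),\,b(s'')\ge8\kappa,\qquad b(s')+b(s'')=S-\kappa,\qquad b(r^*)=R-\kappa.$$
Add the following *long* edges for all $i$ and $j$.

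| Edges | Cost of each |
|---|---|
| $r_j$ to $y_{1j}$, and $r_j$ to its port | $2M$ |
| $x_{iq}$ to the port of $s_i$ | $3M$ |
| $y_{pj}$ to $s'$, and the port of $r_j$ to $s''$ | $4M$ |
| $r^*$ to $s'$, to $s''$, and to the port of $s_i$ | $11M$ |

We define a *standard set* for each terminal.

- The senders $s'$ and $s''$ take their edges to $r^*$, and $r^*$ takes nothing.
- The sender $s_i$ takes row $i$ and continues through its port to $r^*$. This costs $14M+(q-1)U$.
- The receiver $r_j$ takes the path through column $j$ to $s'$ and the path through its port to $s''$. This costs $12M+(p-1)U$.

Let $C$ be the total weighted cost of the standard sets, and let $B=C+B_0$. Since $p,q\le\kappa$,
$$B<11M(S-\kappa)+28\kappa M.\tag{1}$$
The standard sets connect every pair that is not required, and they connect each light terminal to its port. Adding a masked plan proves (a).

For (b), take an optimum plan of cost at most $B$.

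*The new terminals.* Choose an $s'$–$r^*$ path $P'$ in $F_{s'}\cup F_{r^*}$, and likewise $P''$ for $s''$. Since $b(r^*)\ge b(s')+b(s'')$, the plan costs at least $b(s')c(P')+b(s'')c(P'')$. If one of the two paths is not the direct edge, it costs at least $15M$. The plan then costs at least $11M(S-\kappa)+32\kappa M$, contrary to (1). So both paths are direct edges.

An edge owned by $r^*$ could therefore be handed to the light senders and at most one of $s',s''$. Their total weight is less than $b(r^*)$, so $F_{r^*}=\emptyset$. Any edge of $F_{s'}$ other than $s'r^*$ could be handed to the light receivers, whose total weight is $\kappa<b(s')$. Hence $F_{s'}=\{s'r^*\}$, and likewise $F_{s''}=\{s''r^*\}$.

*The light senders.* The set $F_{s_i}$ contains a path to $r^*$. Regard the grid and $G_0$ as single nodes. The route that uses a $3M$ edge and then goes directly to $r^*$ costs $14M$, and every other route costs at least $15M$. The first route also needs $q-1$ grid edges, and $(q-1)U<M$. So the part of $F_{s_i}$ outside $G_0$ costs at least as much as the standard set. In case of equality it consists of row $i$, the edge to the port of $s_i$, and one edge from $G_0$ to $r^*$.

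*The light receivers.* The set $F_{r_j}$ connects $r_j$ to $\{s',r^*\}$ and to $\{s'',r^*\}$. Reaching $r^*$ costs at least $13M$. Otherwise $F_{r_j}$ contains $4M$ edges at both $s'$ and $s''$, and it connects $r_j$ to the grid and to $G_0$. The two edges at $r_j$ make these last two connections for $4M$, and any other way costs at least $5M$. With only $12M$ spent on long edges, $p-1$ grid edges are needed, and $(p-1)U<M$. Again the part outside $G_0$ costs at least as much as the standard set. In case of equality it consists of the path through column $j$ to $s'$, the edge to the port of $r_j$, and one edge from $G_0$ to $s''$.

All costs outside $G_0$ are multiples of $U$, and $B<C+U$. Thus equality holds for every light terminal, and at most $B_0$ is spent inside $G_0$. For a required pair $(s_i,r_j)$, the edges of $F_{s_i}\cup F_{r_j}$ outside $G_0$ form four paths. These are disjoint outside $G_0$, and each meets $G_0$ in one node. So the two ports must be connected inside $G_0$. □

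We now combine the two lemmas.

**Theorem 2.** *There is a constant $c_0$ with the following property. From a CSP on a simple cubic bipartite graph $H$ with $m$ edges, and integers $R\ge S\ge c_0m/\log m$, one can construct a VPND instance with $S$ senders, $R$ receivers, $O(m|D|+m^2)$ nodes, and integer costs, together with an integer $B=R^{O(1)}$, such that $OPT\le B$ if and only if the CSP is satisfiable. In that case the support of every optimum reservation contains a copy of $H$. The construction takes time polynomial in $R$ and $|D|$.*

*Proof.* Color a perfect matching of $H$ red and the other edges blue, and apply Lemma 2. The graph $G_0$ has a node $(x,\alpha)$ for every variable $x$ and value $\alpha$. Join $(x,\alpha)$ to $(y,\beta)$ if $xy$ is a connector, or if $xy$ is an edge of $H$ for which $(\alpha,\beta)$ is admissible. For a wire $W$ with ends $x$ and $y$, add a node $a_W$ adjacent to all $(x,\cdot)$ and a node $z_W$ adjacent to all $(y,\cdot)$. All edges cost one.

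If $W$ is red, then $a_W$ is a sender of weight one and $z_W$ is a receiver of weight two. If $W$ is blue, the weights are the same and the types are reversed. We require the pairs $\{a_W,z_W\}$, and the pairs $\{a_W,a_{W'}\}$ for wires of different colors that share a node. If necessary, a terminal on a new node, in no required pair, makes the two total weights equal. Then $\kappa=O(m/\log m)$. Let $B_0=\sum_W(|W|+2)$.

A *lift* of $W$ is an $a_W$–$z_W$ path whose inner nodes are one node $(x,\cdot)$ for each node $x$ of $W$, in order. Given a satisfying assignment, let $a_W$ own the lift through the assigned values. This is a masked plan of cost $B_0$.

Conversely, by Lemma 2(b), every $a_W$–$z_W$ path has at least $|W|+2$ edges, with equality only for lifts. Hence
$$c(F_{a_W})+2c(F_{z_W})\ge|W|+2+c(F_{z_W}).$$
In a masked plan of cost at most $B_0$, each $F_{a_W}$ is therefore exactly a lift.

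The lifts of a red and a blue wire through $x$ must meet, and by Lemma 2(c) they meet at a node $(x,\cdot)$. Every variable lies on wires of both colors, so all wires through it select the same value. The resulting assignment satisfies the CSP, and the lifts contain a copy of $H$. Lemma 3 completes the proof. □

## 4. Lower bounds on treewidth and running time.

We use two standard facts.

First, there is an $\eta>0$ such that for every multiple $m\ge9$ of 3 some simple cubic bipartite graph with $m$ edges has the following property: after any $\eta m$ or fewer edges are deleted, some component still has at least $3m/4$ edges. Expanders have this property, and they also have treewidth $\Omega(m)$. See [17, Theorem 2.3] for their existence.

Second, let $Y$ be a set of nodes in a graph of treewidth $w$. Then one can delete at most $w+1$ nodes so that each remaining component contains at most half of $Y$ [21].

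**Theorem 3.** *For all $2\le S\le R$ there is a VPND instance with $S$ senders and $R$ receivers in which the support of every optimum reservation has treewidth $\Omega(R+S\log S)$.*

*Proof.* For large $S$, apply Theorem 2 with $|D|=1$ to a satisfiable CSP on an expander with $\Theta(S\log S)$ edges. This gives treewidth $\Omega(S\log S)$. It remains to prove the bound $\Omega(R)$ when $R\ge18S$.

Let $p=2\max\{1,\lfloor(S+1)/4\rfloor\}$. Take a cubic bipartite expander with $m$ edges, where $m=\Theta(R/S)$ and $m\le R/(2S)$. Give each left node one variable from each of the first $p/2$ classes, and each right node one from each of the other classes. Each edge defines a block, consisting of the variables at its ends. Apply Theorem 1 with $|D|=1$ and no constraints. Every optimum support contains all grids and legs.

Extend each row by its leg and the variable node at the other end. Delete any set $Z$ of at most $\eta pm/12$ nodes. Call a block *good* if its extended rows contain fewer than $p/4$ nodes of $Z$. A node counts for at most three blocks, so at most $\eta m$ blocks are not good.

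In a good block some column is intact. Hence its intact extended rows, of which there are more than $3p/4$, lie in one component. Two good blocks that are adjacent edges of the expander share $p/2$ variables, and for one of these both extended rows are intact. By the first fact, some component therefore contains more than $9/16$ of all $pm$ rows.

Now apply the second fact with $Y$ the set of nodes in the first columns of the grids. It shows that the treewidth exceeds $\eta pm/12-1$, and $pm=\Omega(R)$. □

For running times we rely on the following known results.

**Theorem 4** (see [20] and [17], in particular Theorem 1.5 of [17]). *CSP on simple cubic bipartite graphs is W[1]-hard with the number $m$ of edges as parameter. If ETH holds, there is a $\gamma>0$ such that:*

(a) *for no fixed, sufficiently large multiple $m$ of 3 can these CSPs be solved in time $O(|D|^{\gamma m/\log m})$;*

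(b) *3-coloring of $N$-vertex graphs of maximum degree 4 cannot be solved in time $O(2^{\gamma N})$.*

**Theorem 5.** *VPND is W[1]-hard with parameter $R$ for every fixed $S\ge2$, and also for $S=R$. Unless FPT = W[1], none of these cases has a $(1+\varepsilon)$-approximation algorithm with running time $f(R,\varepsilon)\,n^{O(1)}$ for computable $f$.*

*Proof.* Use Theorem 1 with $p=2$ for fixed $S$, and Theorem 2 for $S=R$. In both reductions $OPT$ is an integer and $B=R^{O(1)}$. An approximation with $\varepsilon=1/(2B)$ therefore decides whether $OPT\le B$. □

To obtain a bound for every ratio $R/S$, we adapt Marx's embedding method [17, 20] to generalized de Bruijn graphs [15].

**Theorem 6.** *Assume ETH. There are constants $\alpha>0$ and $R_0$ such that, for all fixed $2\le S\le R$ with $R\ge R_0$, VPND with $S$ senders and $R$ receivers cannot be solved in time $O(n^{\alpha R\log S/\log R})$.*

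*Proof.* We choose $\alpha$ small and then $R_0$ large, so that in particular the exponent is at least one. Suppose that such an algorithm exists. We distinguish three cases.

(A) $S<15$. Apply Theorem 1 with $p=2$ and $m=\Theta(R)$. The algorithm solves the CSP with exponent $O(\alpha m/\log m)$, contrary to Theorem 4(a).

(B) $R<2S$. Apply Theorem 2 with $m=\Theta(S\log S)$. The exponent is $O(\alpha S)=O(\alpha m/\log m)$, which gives the same contradiction.

(C) $S\ge15$ *and* $R\ge2S$. Put $q=\lfloor(S+1)/8\rfloor\ge2$, $p=4q$, and $m=\lfloor R/(2S)\rfloor$. Let $d$ be the least positive integer with $q^d\ge m$. Then $mq=\Omega(R)$ and $d=O(\log R/\log S)$.

Consider the directed multigraph on $\mathbb Z_m$ with arcs $x\to qx+i$ for $0\le i<q$. All in- and out-degrees equal $q$, so each arc lies on at most $dq^{d-1}$ walks of length $d$. The walks of length $d$ from $x$ end at $q^dx+t$ for $0\le t<q^d$. Hence at least $q^d/(2m)$ of them reach any given node.

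Let $J$ be a graph of maximum degree 4 on $N$ vertices, where $N$ is large compared with $mq^d$. Give each vertex a *home* in $\mathbb Z_m$, with at most $\lceil N/m\rceil$ vertices per home. Greedily number the edges of $J$ by nonnegative integers below $8\lceil N/m\rceil$, so that edges with endpoints in a common home get different numbers. The *target* of an edge is its number modulo $m$.

For each edge, send both endpoints from their homes to the target along walks of length $d$. There are $O(N/m^2)$ requests for each home and target, and we spread them evenly over the available walks. Each walk then receives $O(N/(mq^d))$ requests. So the set $X_a$ of vertices sent over an arc $a$ has size at most
$$\lambda=O\!\left(\frac{dN}{mq}\right)=O\!\left(\frac{N\log R}{R\log S}\right),$$
with absolute constants.

Make each arc $a$ a variable with domain $\{1,2,3\}^\lambda$, read as a coloring of $X_a$. For distinct arcs $a,a'$ with a common node, require that their colorings agree on $X_a\cap X_{a'}$ and together color $J[X_a\cup X_{a'}]$ properly.

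A 3-coloring of $J$ satisfies these constraints. Conversely, all walks carrying a vertex start at its home, so a satisfying assignment gives that vertex a single color. Each edge of $J$ is checked at its target, where at least two distinct arcs meet. Thus the CSP is satisfiable if and only if $J$ is 3-colorable.

Each arc shares a node with fewer than $4q$ others. So the arcs can be split into $p$ classes such that the arcs at any node lie in different classes. These arcs, completed by new unconstrained variables, form the block of that node. We obtain a $(p,m)$-CSP, and $S\ge2p-1$.

Theorem 1 turns it into a VPND instance with $O(9^\lambda)$ nodes. The assumed algorithm then decides 3-colorability in time $2^{O(\alpha N)}$, contrary to Theorem 4(b). □

## 5. An upper bound via a monotonicity formula.

From now on all terminals have weight one, $S\ge2$, and $k=S+R$. Fix an optimum plan with load $u$ and nonempty support $H$, and choose an $s$–$r$ path in $F_s\cup F_r$ for each pair $(s,r)$. By optimality $H$ is the union of these paths. It is therefore connected and contains all terminals.

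Regard each edge $e$ of $H$ as a segment of length $c(e)$. Let $d$ be the distance between points of $H$, and let $\mu$ be the measure with density $u(e)$ on $e$. For a nonempty node set $X$, let $N_t(X)$ be the set of points within distance $t$ of $X$, and put $\mu_X(t)=\mu(N_t(X))$. This function is continuous, piecewise linear, and bounded.

Call $t>0$ *regular* if no node, and no local maximum of $d(\cdot,X)$ on an edge, is at distance $t$ from $X$. All but finitely many $t$ are regular. For regular $t$, the derivative $\mu_X'(t)$ is the total load at the points at distance exactly $t$. To *cut at radius $t$* means to delete the edges containing these points. The deleted edges have total load at most $\mu_X'(t)$. Each remaining component lies inside $N_t(X)$ or is disjoint from it.

The next lemma adapts the classical monotonicity formula for minimal networks (cf. [1]). What matters here is that each additional center costs only $2S$, rather than $k$.

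**Lemma 4.** *For every nonempty node set $X$ of $H$ and every $t>0$,*
$$\mu_X(t)\le\bigl(k+2S(|X|-1)\bigr)\,t.$$

*Proof.* Let $T$ be a minimum spanning tree of the complete graph on $X$ with lengths $d$. Fix a regular $t$ and subdivide $H$ at the points at distance $t$ from $X$. This does not change $OPT$. Remove all edges inside $N_t(X)$ from the plan, and add the following.

1. At each point at distance $t$, every former owner of the edge through that point gets a shortest path from the point to $X$.
2. Every terminal in $N_t(X)$ gets a shortest path to $X$.
3. Every sender gets a shortest $x$–$y$ path for each $xy\in T$ with $d(x,y)\le2t$.

We check that the result is a plan. Consider a maximal piece, inside $N_t(X)$, of the old path from $s$ to $r$. By steps 1 and 2, each end of the piece is joined to a node of $X$ by a path owned by $s$ or $r$. These two nodes lie in the same component of $N_t(X)$. They are therefore linked by a sequence of nodes of $X$ with consecutive distances at most $2t$. Since $T$ is a minimum spanning tree, the path between them in $T$ has only edges of length at most $2t$. Step 3 thus connects them within $F_s$.

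Optimality now gives $\mu_X(t)\le t\mu_X'(t)+\varphi(t)$, where
$$\varphi(t)=\sum_{v:\ d(v,X)\le t}d(v,X)+S\sum_{xy\in T:\ d(x,y)\le2t}d(x,y)$$
and $v$ ranges over the terminals. Equivalently, $-(\mu_X(t)/t)'\le\varphi(t)/t^2$. Since $\mu_X$ is bounded, integration yields
$$\frac{\mu_X(t)}t\le\int_0^\infty\frac{\varphi(\tau)}{\tau^2}\,d\tau.$$
Each terminal contributes at most 1 to the integral, and each edge of $T$ contributes $2S$. □

Taking $|X|=1$ and $t$ small shows that the edges at any node have total load at most $k$. With $q=\lceil k/S\rceil$ we also obtain
$$\mu_X(t)\le3kt\qquad\text{whenever }|X|\le q.\tag{2}$$
By averaging, for such $X$ and any $t>0$ we can cut at some radius in $(t,2t)$ while deleting load at most $6k$.

Put $K=72k\ln(6S)$. The next proof combines a smallest-ball argument, as used for geometric separators [13], with region growing [18].

**Lemma 5.** *For every probability distribution $\nu$ on the nodes of $H$, one can delete edges of total load at most $K$ so that each component is a single node or has probability at most $1/2$.*

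*Proof.* Let $\rho$ be the least radius for which some set $X$ of at most $q$ nodes satisfies $\nu(N_\rho(X))>1/2$. If $\rho=0$, delete all edges at $X$. By (2) their load is at most $3k$, and we are done. Otherwise put $\sigma=\rho/5$.

Cut around $X$ at a radius in $(\rho,2\rho)$, deleting load at most $6k$. The components outside have probability less than $1/2$.

Call a node $x$ *dense* if $\mu(N_\sigma(\{x\}))>3S\sigma$. Let $Y$ be a maximal set of dense nodes at pairwise distance more than $2\sigma$. Then $|Y|<q$, since $q$ such nodes would violate (2). If $Y\ne\emptyset$, cut around $Y$ at a radius in $(2\sigma,4\sigma)$, measured in $H$, again deleting load at most $6k$. The components inside contain all dense nodes. They have probability at most $1/2$ because $4\sigma<\rho$.

The components not yet dealt with contain no dense node. By (2) their total measure is at most $6k\rho=30k\sigma$. Choose a node $x$ in one of them, and let $w(t)$ be the measure of the ball of radius $t$ around $x$ in the current graph.

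If the ball of radius $\sigma$ is the whole component, set that component aside. Otherwise $w(\sigma/2)\ge\sigma/2$ and $w(\sigma)\le3S\sigma$. Hence some regular $t\in(\sigma/2,\sigma)$ satisfies
$$w'(t)\le\frac{2\ln(6S)}{\sigma}\,w(t).$$
Cut at this radius and set the component of $x$ aside. Repeat until no node remains.

Each component set aside lies within distance $\sigma<\rho$ of a node, so its probability is at most $1/2$. The balls used in different rounds are disjoint. Thus the rounds delete load at most $60k\ln(6S)$, and the total is at most $12k+60k\ln(6S)\le K$. □

For a node set $A$ of $H$, let $\delta(A)$ be the set of edges of $H$ with exactly one end in $A$.

**Theorem 7.** *For $S\ge2$ and positive costs, the support $H$ of every optimum reservation $u$ has treewidth $O(R\log S)$. Moreover, the node set of $H$ can be split recursively into two parts, down to single nodes, so that every set $A$ that occurs satisfies $u(\delta(A))\le4K$.*

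*Proof.* Let $|A|\ge2$ and $u(\delta(A))\le4K$. If $u(\delta(A))\le3K$, split off any one node. Both new cuts have load at most $3K+k\le4K$.

Otherwise let $\nu(x)$, for $x\in A$, be the fraction of $u(\delta(A))$ on edges at $x$. A single node has probability at most $k/(3K)<1/2$. So all components given by Lemma 5 have probability at most $1/2$, and they can be grouped into two classes of probability at most $2/3$ each. The classes split $A$ into two nonempty sets whose cuts have load at most $\frac23\cdot4K+K<4K$.

To obtain a tree decomposition, use the recursion tree. A leaf $\{x\}$ gets the bag $\{x\}$. A set with parts $A_1,A_2$ gets the ends of the edges in $\delta(A_1)\cup\delta(A_2)$. An edge $xy$ then contributes its ends to exactly the inner bags on the path between the leaves $x$ and $y$. This is a tree decomposition with bags of size at most $16K$. □

## 6. Computing optimum reservations.

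We turn Theorem 7 into a dynamic program in the spirit of [4]. As in the proof of the symmetric tree theorem [10], it helps to record only the parities of degrees along paths.

Let $\Gamma$ be the group of $S\times R$ matrices over $GF(2)$. For $\gamma\in\Gamma$, let $\|\gamma\|$ be the least number of rows and columns covering its nonzero entries. This function is subadditive.

A *labeling* $f:E\to\Gamma$ has cost $\sum_e c(e)\|f(e)\|$ and *boundary* $\partial f(x)=\sum_{e\ni x}f(e)$. Define $z^*:V\to\Gamma$ by letting entry $(s,r)$ of $z^*(x)$ be 1 when exactly one of $s,r$ is located at $x$.

Suppose that $\partial f=z^*$. The edges whose label has a 1 in entry $(s,r)$ then connect $s$ to $r$. Giving each edge to the terminals of a minimum cover of its label yields a plan of the same cost. Conversely, the paths of an optimum plan define a labeling $f^*$ with $\partial f^*=z^*$ and $\|f^*(e)\|\le u(e)$. So it suffices to find a cheapest labeling with boundary $z^*$.

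A *state* is a map $z:V\to\Gamma$ with $\sum_x\|z(x)\|\le9K$. For each state, the algorithm keeps the cheapest labeling with that boundary found so far.

**Algorithm 1.**

(1) *Enter every labeling that is nonzero on at most one edge.*

(2) *Repeat $|E|$ times: for all pairs $f_1,f_2$ of stored labelings, enter $f_1+f_2$ if its boundary is a state.*

(3) *Return the labeling stored for $z^*$.*

**Theorem 8.** *For $2\le S\le R$, Algorithm 1 solves VPND with $(2^Rn)^{O(R\log S)}$ arithmetic operations.*

*Proof.* Every state is a sum of at most $9K$ maps, each supported on one node and on one row or column. There are therefore at most $(nk2^k)^{9K}$ states, which gives the running time.

For correctness, assemble $f^*$ along the recursion of Theorem 7. For a set $A$ with parts $A_1,A_2$, first add the restrictions of $f^*$ to the edges inside $A_1$ and inside $A_2$. Then add the edges between the two parts one at a time.

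Each partial sum has boundary zero outside $A$. At a node $x\in A_i$, its boundary differs from $z^*(x)$ by the labels of some edges of $\delta(A_i)$ at $x$. Since $\sum_x\|z^*(x)\|\le k$, the boundary has total norm at most $k+8K\le9K$ and is a state.

Fewer than $|E|$ additions of nonzero labelings are needed in all. By induction and subadditivity, the labeling stored for each of these states costs no more than the corresponding partial sum. Hence the output costs at most $OPT$. □

We can now answer the question from the introduction.

**Corollary 1.** *VPND with $S\le R\le\log n$ can be solved in time $n^{O(\log n\log\log n)}$. Unless FPT = W[1], it cannot be solved in polynomial time, even for $S=2$.*

*Proof.* The first statement follows from Theorem 8, and from [4] when $S=1$. For the second, add $2^R$ isolated nodes to the instances of Theorem 5. A polynomial algorithm would then solve them in time $2^{O(R)}n^{O(1)}$. □
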